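# BREAKING TIES BETWEEN BAYESIAN ACTIONS BY IMPORTANCE SAMPLING: A THRESHOLD FOR ALMOST SURE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When several actions minimize the posterior expected loss, one expects the Monte Carlo approximation to move among them forever. We ask whether some importance sampling distribution makes it converge almost surely. We consider smooth losses with nondegenerate Bayesian actions, and a continuous posterior density subject to a tail condition. Suppose that the parameter is real and that there are two Bayesian actions, whose loss curves cross once, transversally. Then there is an explicit number such that convergence to a given action can be forced if the number exceeds one, and has probability zero under every sampling distribution if it is less than one. The first statement extends to all dimensions, and the second does so under an alignment condition. The forcing distribution can be arbitrarily close to the posterior in Kullback–Leibler divergence, but the weighted loss difference cannot have a moment of order greater than one. With three Bayesian actions in general position, convergence to one of them can never be forced.

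*Keywords:* almost sure convergence; importance sampling; non-unique Bayesian action; random walk.

## 1. Introduction

Importance sampling (Kloek and van Dijk, 1978; Geweke, 1989) is a standard way of computing a Bayesian action that has no closed form. Let $P$ be the posterior distribution of $\theta\in\mathbf R^k$, let $\mathcal A\subset\mathbf R^p$ be a closed set of actions, and let $L(\theta,a)\ge0$ be the loss. A Bayesian action is a minimizer of $r(a)=\int L(\theta,a)\,dP$. To approximate one, choose a distribution $H$ for which $w=dP/dH$ exists, draw $\theta_1,\theta_2,\ldots$ independently from $H$, and take a minimizer $a_m$ of

$$\rho_m(a)=\frac1m\sum_{i=1}^mL(\theta_i,a)w(\theta_i).$$

Shao (1988) proved, for two broad classes of losses, that almost surely every limit point of $a_m$ is a Bayesian action. He remarked that $a_m$ itself usually fails to converge when there is more than one. His consistency theorems place no moment condition on $w$, so the user has much freedom in choosing $H$. Can this freedom be used to break the tie, so that $a_m$ converges almost surely?

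There is a good reason to expect not. If $a_1^*$ and $a_2^*$ are Bayesian actions whose losses differ with positive probability, then $m\{\rho_m(a_2^*)-\rho_m(a_1^*)\}$ is a nondegenerate random walk with mean zero. It changes sign infinitely often for every $H$ (Chung and Fuchs, 1951). This settles the question when $\mathcal A$ is finite.

Earlier work on ties keeps the sampling law fixed. Berk (1966) found a similar oscillation for posteriors in misspecified models, and Shapiro (1991) obtained the limit law of the optimal value. Evans and Jaffe (2020) and Schötz (2020) proved strong laws for sets of empirical minimizers, and Blanchard and Jaffe (2022) showed how to recover the whole set by relaxation. Work on the choice of $H$ in optimization, such as Feng, Maggiar, Staum and Wächter (2018) and Lam, Jiang and Fu (2018), concerns consistency and efficiency. We know of no earlier treatment of the present question.

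For continuous action spaces the answer involves a threshold. Suppose that $\theta$ is real with posterior density $f$, that there are two Bayesian actions, and that $\Delta(\theta)=L(\theta,a_2^*)-L(\theta,a_1^*)$ has a single zero $\theta_0$. Put $g_j(\theta)=\nabla L(\theta,a_j^*)$ and $U_j=\nabla^2r(a_j^*)$, where $\nabla$ acts on $a$, and let

$$\Lambda_0=\frac{f(\theta_0)}{|\Delta'(\theta_0)|}\left\{g_1(\theta_0)^{\mathsf T}U_1^{-1}g_1(\theta_0)-g_2(\theta_0)^{\mathsf T}U_2^{-1}g_2(\theta_0)\right\}.\tag{1.1}$$

Under the regularity conditions (C1) and (C2) below, some $H$ gives $a_m\to a_1^*$ almost surely if $\Lambda_0>1$. If $\Lambda_0<1$, this convergence has probability zero for every $H$.

Informally, the successful $H$ undersamples a thin layer $\{0<\Delta\le s\}$ of parameter values that *favor* $a_1^*$. Their absence makes $a_1^*$ look worse, by an amount of order $s^2$. It also perturbs the gradient of $\rho_m$, so that an action near $a_1^*$ gains an amount of the same order. The ratio of net gain to cost is $\Lambda_0$.

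The use of widely separated weights goes back to Feller's (1945) fair game that is unfavorable in probability. Our converse borrows two ideas from the theory of heavy-tailed walks: the comparison of truncated moments and the effect of a single large summand (Kesten, 1970; Erickson, 1973; Kesten and Maller, 1994).

Section 2 contains the conditions and lemmas. Section 3 constructs $H$ in any dimension. Section 4 gives the impossibility results and the threshold. We do not settle the case $\Lambda_0=1$, and without the alignment condition (C3) we obtain only bounds on the threshold. Throughout, any rule may be used to choose $a_m$ among the minimizers of $\rho_m$, and $\Pr$ and $E$ refer to sampling from $H$.

## 2. Preliminaries

The following condition is assumed throughout. It does not involve $H$.

**Condition (C1).**

(1) $L$ is continuous in $a$, and one of the following holds.

- (a) $L$ is bounded, and for some $A>\min r$ we have $L(\theta,a)\to A$ as $\|a\|\to\infty$, uniformly on bounded sets of $\theta$.
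- (b) $\sup_{\|a\|\le c}L(\cdot,a)$ is $P$-integrable for every $c$, and $L(\theta,a)\to\infty$ as $\|a\|\to\infty$, uniformly on a ball $\{\|\theta\|\le c_0\}$ of positive posterior probability.

(2) Each Bayesian action $a^*$ is the center of a closed ball in $\mathcal A$ on which $L(\theta,\cdot)$ is twice continuously differentiable, with $\|\nabla^2L\|$ bounded by a $P$-integrable function of $\theta$. The matrix $\nabla^2r(a^*)$ is positive definite.

(3) $L(\cdot,a^*)$ and $\nabla L(\cdot,a^*)$ are square integrable under $P$ for each Bayesian action $a^*$.

Under part (1), for every $H$, almost surely $\{a_m\}$ is bounded and all its limit points are Bayesian actions. This is Theorems 1 and 2 and Lemma 1 of Shao (1988), applied with prior $P$ and constant likelihood.

Fix a Bayesian action $a_1^*$ and $d\ge1$ others, $a_2^*,\ldots,a_{d+1}^*$. With $g_j$ and $U_j$ as in Section 1, put

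$$\Delta=\big(L(\cdot,a_j^*)-L(\cdot,a_1^*)\big)_{j=2}^{d+1},\qquad g=(g_j)_{j=1}^{d+1},\qquad Z=(X,Y)=w(\theta)\big(\Delta(\theta),g(\theta)\big).$$

Then $EZ=0$. Let $\bar Z_m=(\bar X_m,\bar Y_m)$ be the average over the first $m$ draws. For $\varepsilon\ge0$ and $t>0$ define

$$F_\varepsilon(x,y)=\min_{j\ge2}\left\{x_j+\tfrac12y_1^{\mathsf T}U_1^{-1}y_1-\tfrac12y_j^{\mathsf T}U_j^{-1}y_j\right\}+\varepsilon\|y\|^2,\qquad S_t(x,y)=(x/t,\ y/\sqrt t).$$

Note that $F_\varepsilon\circ S_t=F_\varepsilon/t$.

**Lemma 1.** Let $\mathcal B_j$ be sufficiently small disjoint closed balls centered at the $a_j^*$. For every $H$, almost surely,

$$\min_{j\ge2}\min_{\mathcal B_j}\rho_m-\min_{\mathcal B_1}\rho_m=F_0(\bar Z_m)+o(\|\bar Y_m\|^2).\tag{2.1}$$

If the set on which $a_m\to a_1^*$ is not null, then

$$\Pr\{F_\varepsilon(\bar Z_m)\ge0\text{ for all large }m\}=1\quad\text{for every }\varepsilon>0.\tag{2.2}$$

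**Proof.** Take $\mathcal B_j$ so small that $\nabla^2r$ is positive definite on it. By the uniform strong law for a dominated continuous family on a compact set (Jennrich, 1969, Theorem 2), $\nabla^2\rho_m\to\nabla^2r$ uniformly on $\mathcal B_j$. Also $G_m=\nabla\rho_m(a_j^*)\to0$. By strong convexity, the minimizer over $\mathcal B_j$ is within $O(\|G_m\|)$ of $a_j^*$. Taylor's formula now gives

$$\min_{\mathcal B_j}\rho_m=\rho_m(a_j^*)-\tfrac12G_m^{\mathsf T}U_j^{-1}G_m+o(\|G_m\|^2),$$

which proves (2.1). If $a_m\to a_1^*$, the left side of (2.1) is eventually nonnegative. The event in (2.2) then has positive probability, and hence probability one by the Hewitt–Savage law. □

The amount of posterior mass near a tie is measured by

$$N(s)=\int_{\|\Delta\|\le s\|g\|}\|g\|\,dP=E\big[\|Y\|;\ \|X\|\le s\|Y\|\big],$$

which does not depend on $H$. We shall use the bound

$$N(s)\le Cs\quad\text{for all }s>0.\tag{2.3}$$

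For a single rival action we use a more precise condition.

**Condition (C2).** Here $d=1$.

(1) $P$ has a continuous density $f$, $g$ is continuous, $\Delta$ is continuously differentiable, and $\partial\Delta/\partial\theta\ne0$ on $\Sigma=\{\Delta=0\}$.

(2) $\displaystyle\lim_{c\to\infty}\limsup_{s\downarrow0}\frac1s\int_{\|\theta\|>c,\ |\Delta|\le s\|g\|}\|g\|\,dP=0.$

Part (2) is automatic if $f$ has compact support. Let $\kappa$ be the measure on $\Sigma$ with density $f/\|\partial\Delta/\partial\theta\|$ relative to surface measure (counting measure if $k=1$). Let $\nu$ be the image of $\|g\|^2d\kappa$ under the map $g/\|g\|$ into the unit sphere.

**Lemma 2.** Assume (C2). If $\varphi(\theta,u)$ is bounded and measurable, has compact support, and is continuous almost everywhere for $d\kappa\,du$, then as $s\downarrow0$,

$$\frac1s\int\varphi(\theta,\Delta/s)\,dP\to\iint\varphi(\theta,u)\,du\,d\kappa.\tag{2.4}$$

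Moreover, (2.3) holds, $\nu$ is finite, and for continuous compactly supported $\varphi(e,u)$,

$$\frac1s\int_{g\neq0}\varphi\Big(\frac g{\|g\|},\frac\Delta{s\|g\|}\Big)\|g\|\,dP\to\iint\varphi(e,u)\,du\,d\nu(e).\tag{2.5}$$

**Proof.** For continuous $\varphi$, (2.4) follows from a partition of unity, with $\Delta$ as a local coordinate near $\Sigma$. The portmanteau theorem gives the general case.

On a bounded set of $\theta$, (2.4) shows that the contribution to $N(s)$ is $O(s)$. Together with (C2)(2) and the integrability of $g$, this gives (2.3). Applying (2.4) on increasing bounded sets then gives $2\int\|g\|^2d\kappa\le C$. For (2.5), insert a continuous cutoff in $\theta$, apply (2.4), and remove the cutoff by (C2)(2). □

When $d=1$, write

$$Q(y)=y_1^{\mathsf T}U_1^{-1}y_1-y_2^{\mathsf T}U_2^{-1}y_2,\qquad q(y)=\max\{Q(y),0\}^{1/2},$$

and let $Q(y,y')$ be the associated symmetric bilinear form. Thus $F_0(x,y)=x+Q(y)/2$. Under (C2), define

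$$\Lambda=\sup\Big\{Q\Big(\int\beta g\,d\kappa\Big):\ \beta\ge0,\ \int\beta^2d\kappa\le1,\ \beta=0\text{ where }Q(g)\le0\Big\}.\tag{2.6}$$

Define $\bar\Lambda$ in the same way, but require $\beta=0$ only where $Q(g)<0$. The two numbers agree if $\kappa\{Q(g)=0\}=0$. If $\Sigma=\{\theta_0\}$, both equal $\max(\Lambda_0,0)$.

The next lemma shows that under (2.3) the variable $X$ controls $Y$.

**Lemma 3.** Let $(X,Y)$ be any integrable random vector with $E[\|Y\|;\|X\|\le s\|Y\|]\le Cs$ for all $s>0$. For every event $D$,

$$E[\|Y\|;D]\le2\big(CE[\|X\|;D]\big)^{1/2}.\tag{2.7}$$

The averages of $m$ independent copies satisfy

$$E\|\bar X_m-EX\|\le\big(E\|X\|^2/m\big)^{1/2},\qquad E\|\bar Y_m-EY\|\le3\sqrt C\big(E\|X\|^2/m\big)^{1/4}.\tag{2.8}$$

**Proof.** The first bound in (2.8) is standard. For the others, split $Y$ according to whether $\|X\|\le s\|Y\|$. This gives the bounds $Cs+s^{-1}E[\|X\|;D]$ and $2Cs+s^{-1}(E\|X\|^2/m)^{1/2}$. Minimize over $s$. □

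For the rest of this section, assume (2.2), (2.3) and $P(\Delta\ne0)>0$. We rank the draws by the size of $X$. On an enlarged probability space, write $\|X\|=\pi(W)$ with $W$ uniform on $(0,1)$ and $\pi$ nonincreasing, and set $\zeta=\int_0^W\pi$. Let $t_0=E\|X\|$. There is a positive nonincreasing function $v$ on $(0,t_0)$ such that

$$\|X\|=v(\zeta)\ \text{ on }\{\zeta<t_0\},\qquad E[\|X\|;\zeta\le t]=t\quad(0<t<t_0).$$

Put $z(t)=E[Z;\zeta\le t]$ and $V(t)=E[\|X\|^2;\zeta>t]$.

**Lemma 4.** There is a constant $K$ such that $V(t)\le Ktv(t)$ for all small $t$.

**Proof.** Suppose that $V(t)/\{tv(t)\}\to\infty$ along a sequence $t\to0$. Put $m=\lceil v(t)/t\rceil$ and $h=(V(t)/m)^{1/2}$. Then $m\to\infty$ and $t/h\to0$.

The vector $X'=X1\{\zeta>t\}$ is bounded by $v(t)=o(mh)$, and the trace of its covariance matrix is asymptotic to $V(t)$. Also $E\|X-X'\|=t=o(h)$. By Lindeberg's theorem, along a subsequence, $\bar X_m/h$ converges in law to a centered normal vector $G$ with $E\|G\|^2=1$.

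Fix $\eta\in(0,1)$ and let $Y'=Y1\{\zeta>t,\ \|X\|>\eta\sqrt h\,\|Y\|\}$. By (2.3) and (2.7),

$$E\|Y-Y'\|\le2\sqrt{Ct}+C\eta\sqrt h.$$

We have $\|Y'\|\le v(t)/(\eta\sqrt h)$. Splitting according to whether $\|X\|\le\sqrt h\,\|Y\|/\eta$ gives

$$\frac{E\|Y'\|^2}{mh}\le\frac{Cv(t)}{\eta^2mh}+\frac{\eta^2V(t)}{mh^2}=o(1)+\eta^2.$$

Hence $\limsup E\|\bar Y_m\|/\sqrt h\le(2C+1)\eta$, and so $\bar Y_m/\sqrt h\to0$ in probability. It follows that $F_1(\bar Z_m)/h$ converges in law to $\min_jG_j$, which is negative with probability at least $1/2$. This contradicts (2.2). □

**Lemma 5.** Let $t_n\to0$ and let $u_n>0$ be bounded away from zero. Let $\phi_n\ge-1$ be uniformly bounded functions of $(Z,\zeta)$ such that

$$E\phi_n^2=O(t_n/u_n),\qquad E[(1+\phi_n)\|X\|^2]=O(t_nu_n).$$

Then $F_0(z^*)\ge0$ for every limit point $z^*$ of $S_{t_n}E[\phi_nZ]$.

**Proof.** Suppose not. Choose $\varepsilon>0$ with $F_\varepsilon(z^*)<0$, and pass to a subsequence converging to $z^*$. Tilt the law of one draw by the density $(1+\phi_n)/(1+E\phi_n)$, noting that $E\phi_n\to0$. Under the tilted law, $Z$ has mean $E[\phi_nZ]/(1+E\phi_n)$, and Lemma 3 applies with a constant independent of $n$.

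Take $m=\lceil Ju_n/t_n\rceil$ with $J\ge1$. By (2.8), the tilted expectation of $\|S_{t_n}\bar Z_m-z^*\|$ is $O(J^{-1/4})+o(1)$. Fix $J$ so large that the event $\{F_\varepsilon(\bar Z_m)<0\}$ has tilted probability at least $1/2$ for large $n$. The second moment of the tilting density is $1+O(t_n/u_n)$, so the Cauchy–Schwarz inequality gives

$$\tfrac14\le\Pr\{F_\varepsilon(\bar Z_m)<0\}\,\{1+O(t_n/u_n)\}^m.$$

The last factor is bounded and $m\to\infty$. This contradicts (2.2). □

We now pass to a deterministic limit. Let $\mu_t$ be the law of

$$(b,\xi,\gamma)=\big(\zeta/t,\ X/\|X\|,\ \sqrt t\,Y/\|X\|\big)\tag{2.9}$$

under the probability measure $t^{-1}\|X\|1\{\zeta\le t\}\,d\Pr$. The coordinate $b$ is uniform on $[0,1]$, and

$$\int_{\|\gamma\|\ge c}\|\gamma\|\,d\mu_t\le t^{-1/2}N(\sqrt t/c)\le C/c.\tag{2.10}$$

Hence $\mu_t$ converges weakly to a probability measure $\mu$ along some sequence $t\to0$, which we fix. By the uniform integrability in (2.10), for each $b_0\in[0,1]$,

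$$S_tz(b_0t)\to(x(b_0),y(b_0)):=\int_{b\le b_0}(\xi,\gamma)\,d\mu.$$

The functions $x$ and $y$ are absolutely continuous.

**Lemma 6.** For every $(b,\xi,\gamma)$ in the support of $\mu$ with $0<b<1$,

$$F_0\big(\sigma\xi-x(b),\ \sigma\gamma-y(b)\big)\ge0\quad\text{for all }\sigma\ge0.\tag{2.11}$$

Moreover, $\mu\{\gamma\ne0\}>0$.

**Proof.** Suppose that (2.11) fails at $z^*=\sigma(\xi,\gamma)-(x(b),y(b))$. By continuity we may take $\sigma>0$. Choose $\varepsilon,\delta>0$ so that $F_\varepsilon<0$ on the closed ball of radius $3\delta$ about $z^*$. Choose $0<\eta<\min(b,1-b)$ with $\sigma\eta+\eta+2\sqrt{C\eta}<\delta$. By (2.7), for small $t$ in our sequence,

$$\|\sigma(\xi',\gamma')-S_tz(t')-z^*\|\le2\delta\quad\text{if }|t'/t-b|\le\eta\text{ and }\|(\xi',\gamma')-(\xi,\gamma)\|\le\eta.\tag{2.12}$$

Let $G_t$ be the event that the vector (2.9) is within distance less than $\eta$ of the given support point. Put

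$$G_{t,j}=G_t\cap\{2^j\le\|X\|<2^{j+1}\},\qquad c_{t,j}=t^{-1}E[\|X\|;G_{t,j}].$$

The sum $\sum_jc_{t,j}$ is at most one and is bounded away from zero as $t\to0$. After passing to a subsequence, one of two cases holds.

*Case 1. For some $j=j(t)$, the numbers $c_{t,j}$ are bounded away from zero.* Let $u=2^j$, and let $t'$ be the essential supremum of $\zeta$ on $G_{t,j}$. Then $\|X\|\ge u$ almost surely on $\{\zeta\le t'\}$, and $v(t')\le2u$. Set

$$\phi=-1\{\zeta\le t'\}+(\sigma/c_{t,j})1_{G_{t,j}}.$$

Since $\Pr(\zeta\le t')\le t/u$, we have $E\phi^2=O(t/u)$. By Lemma 4,

$$E[(1+\phi)\|X\|^2]\le V(t')+2\sigma tu=O(tu).$$

By (2.12), $S_tE[\phi Z]$ is within $2\delta$ of $z^*$. This contradicts Lemma 5.

*Case 2. $\max_jc_{t,j}\to0$.* Here a single early draw produces a violation. Put $\psi(u)=E\min(\|X\|^2/u,\ u)$. For every $c\ge0$ we have $\sum_j\min(c^2/2^j,2^j)\le4c$. Treating $\{\zeta\le t\}$ and $\{\zeta>t\}$ separately, we obtain

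$$\sum_{j:\,2^{j+1}>v(t)}\psi(2^j)\le4t+4V(t)/v(t)\le4(1+K)t.$$

Only these $j$ can have $c_{t,j}>0$, and $\psi(\|X\|)\le2\psi(2^j)$ on $G_{t,j}$. Therefore

$$E\Big[\frac{\|X\|}t\,\frac{\psi(\|X\|)}t;\ G_t\Big]\le8(1+K)\max_jc_{t,j}\to0.\tag{2.13}$$

Let $m_i=\lfloor\|X_i\|/(\sigma t)\rfloor$. Let $A_i$ be the event that the $i$th draw lies in $G_t$ and $i\le m_i$. On $A_i$ we have $m_i\ge v(t)/(\sigma t)-1$, and this bound tends to infinity. The $A_i$ are independent, and

$$\sum_i\Pr(A_i)=E[m_1;G_t]=(1+o(1))\,\sigma^{-1}\sum_jc_{t,j}.$$

Hence $\Pr(\bigcup_iA_i)$ is bounded away from zero.

Condition on the $i$th draw, suppose that $A_i$ occurs, and write $u=\|X_i\|$. The probability that another of the first $m_i$ draws has $\zeta\le\zeta_i$ is at most $m_i\Pr(\|X\|\ge u)\le\psi(u)/(\sigma t)$. The truncated vector $Z1\{\zeta>\zeta_i\}$ has mean $-z(\zeta_i)$, and its $X$-part has second moment at most $u\psi(u)$. Apply (2.8) to it. Outside an event of conditional probability $O\{(\psi(u)/t)^{1/4}\}$, the image under $S_t$ of the average of the other $m_i-1$ draws is within $\delta/2$ of $-S_tz(\zeta_i)$.

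When this is so, and $t$ is small, (2.12) shows that $S_t\bar Z_{m_i}$ is within $3\delta$ of $z^*$, because $u/(tm_i)\to\sigma$ uniformly. Thus $F_\varepsilon(\bar Z_{m_i})<0$. The sum over $i$ of the exceptional probabilities is at most a constant times

$$E\big[m_1\{\psi(\|X_1\|)/t\}^{1/4};\ G_t\big],$$

which tends to zero by (2.13) and Hölder's inequality. So, with probability bounded away from zero, $F_\varepsilon(\bar Z_m)<0$ for some $m\ge v(t)/(\sigma t)-1$. This contradicts (2.2) and proves (2.11).

Finally, suppose that $\gamma=0$ almost everywhere. Then (2.11) says that all coordinates of $\sigma\xi-x(b)$ are nonnegative. Letting $\sigma\to\infty$ shows that the unit vector $\xi$ has nonnegative coordinates almost everywhere. The coordinates of $x(b)$ then have sum at least $b$, which contradicts (2.11) at $\sigma=0$. □

## 3. Convergence under a suitable sampling distribution

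In this section there are exactly two Bayesian actions, and (C1) and (C2) hold. We say that $a_1^*$ *can be forced* if, for every $\eta>0$, there is an $H$ equivalent to $P$, with $\int\log w\,dP<\eta$, under which $a_m\to a_1^*$ almost surely.

Such an $H$ dominates the prior whenever the likelihood is positive. The integral is the Kullback–Leibler divergence, which Chatterjee and Diaconis (2018) use to measure the cost of importance sampling.

**Theorem 1.** Let $O$ be a bounded open set that meets $\Sigma$, with $\kappa(\partial O)=0$ and $Q(g)>0$ on $\bar O$. Let $\beta$ be a continuous real function on $\bar O$, let $0<\alpha\le1$, and put

$$x_0=\frac\alpha2\int_O\beta|\beta|\,d\kappa,\qquad y_0=\alpha\int_O|\beta|g\,d\kappa.$$

Suppose that

$$\sigma\beta(\theta)-x_0+\tfrac12Q\big(\sigma g(\theta)-y_0\big)>0\quad\text{for all }\theta\in\bar O\cap\Sigma,\ \sigma\ge0.\tag{3.1}$$

Then $a_1^*$ can be forced.

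**Proof.** After division by $1+\sigma^2$, the left side of (3.1) extends continuously to $\sigma=\infty$, where it equals $Q(g)/2>0$. By compactness there is a $\delta>0$ with the following property. If $\theta\in O'=\bar O\cap\{|\Delta|\le\delta\}$, and $\beta',g',x',y'$ are within $\delta$ of $\beta(\theta),g(\theta),x_0,y_0$ respectively, then

$$\sigma\beta'-x'+\tfrac12Q(\sigma g'-y')\ge\delta\big(1+\|\sigma g'-y'\|^2\big)\quad\text{for all }\sigma\ge0.\tag{3.2}$$

Let $B(s)=\{\theta\in O:\beta\ne0,\ 0<\Delta/\beta\le s\}$. This set lies in $O'$ for small $s$. By (2.4),

$$\frac{P(B(s))}s\to\int_O|\beta|\,d\kappa,\qquad\frac\alpha{s^2}\int_{B(s)}\Delta\,dP\to x_0,\qquad\frac\alpha s\int_{B(s)}g\,dP\to y_0.\tag{3.3}$$

Partition $O'$ into finitely many Borel cells, say $J$, on each of which $\beta$ and $g$ oscillate by less than $\delta/2$. Take $\lambda\in(e^{-1/6},1)$ and a large integer $n_0$. The cells cut each layer $B(\lambda^n)\setminus B(\lambda^{n+1})$, $n\ge n_0$, into $J$ pieces, some possibly empty. Since $P$ has no atoms, Lyapunov's convexity theorem provides a subset of each piece that carries the fraction $\alpha$ of its integral of $(\Delta,g)$.

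List these subsets as $C_1,C_2,\ldots$, layer by layer in order of increasing $n$. Put $s_i=\lambda^n$ if $C_i$ belongs to layer $n$, and $D_i=\bigcup_{l\ge i}C_l$. By (3.3), the layer containing $C_i$ has probability $(1-\lambda+o(1))s_i\int_O|\beta|\,d\kappa$. We may therefore fix $\lambda$ so near one that, for all large $i$:

(i) $s_i^{-2}\int_{D_i}\Delta\,dP$ and $s_i^{-1}\int_{D_i}g\,dP$ are within $\delta/2$ of $x_0$ and $y_0$;

(ii) on $C_i$, the functions $\Delta/s_i$ and $g$ are within $\delta$ of the values of $\beta$ and $g$ at one point of $O'$.

Define $w=ce^{i^2}$ on $C_i$ and $w=c$ outside $D_1$, where $c\le1$ makes $dH=dP/w$ a probability measure. Since $P(C_i)=O(\lambda^{n_0+i/J})$,

$$\int\log w\,dP\le\sum_ii^2P(C_i)=O(\lambda^{n_0}).$$

This is less than $\eta$ for large $n_0$.

Put $T_i=e^{i^2-i}$. The probability that some draw up to time $T_{i+1}$ falls in $D_{i+1}$ is at most $T_{i+1}H(D_{i+1})\le e^{-i-1}/c$.

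Next, the vector $Z1\{\theta\notin D_i\}$ has mean $-\int_{D_i}(\Delta,g)\,dP$. By (C1)(3), its second moment is $O(e^{(i-1)^2})$. Its averages form a reversed martingale. By the maximal inequality, the probability that they deviate from their mean by more than $s_i^3$ at some time $m\ge T_i$ is $O(e^{-i}s_i^{-6})$.

Both bounds are summable, because $s_i\ge\lambda^{n_0+i}$ and $\lambda^6>1/e$. Hence almost surely, for all large $i$ and all $T_i\le m<T_{i+1}$,

$$\Big\|\bar Z_m-\frac1m\sum_{l\le m:\ \theta_l\in C_i}Z_l+\int_{D_i}(\Delta,g)\,dP\Big\|\le s_i^3.$$

Define $\sigma\ge0$ by $\sigma s_i=m^{-1}\sum_{l\le m:\,\theta_l\in C_i}w(\theta_l)$. By (i) and (ii),

$$\bar X_m=s_i^2(\sigma\beta'-x'),\qquad\bar Y_m=s_i(\sigma g'-y'),$$

with $\beta',g',x',y'$ as in (3.2). Whatever the value of $\sigma$, we obtain $F_0(\bar Z_m)\ge\delta(s_i^2+\|\bar Y_m\|^2)$. By (2.1), $a_m\notin\mathcal B_2$ for all large $m$. The sequence $a_m$ is bounded and has no limit points other than $a_1^*$ and $a_2^*$, so $a_m\to a_1^*$. □

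We apply Theorem 1 with the sets $O=\{Q(g)>c,\ \|\theta\|<1/c\}$. Their boundaries are $\kappa$-null for all but countably many $c$, and they increase to $\{Q(g)>0\}$ as $c\downarrow0$.

**Theorem 2.** If $\Lambda>1$, then $a_1^*$ can be forced.

**Proof.** Let $\Lambda_O$ be the supremum in (2.6) over functions vanishing outside $O$. Since $g\in L^2(\kappa)$, we can choose $O$ with $\Lambda_O>1$. By weak compactness the supremum is attained, at some $\beta$ with $\int_O\beta^2d\kappa=1$. Put $y=\int_O\beta g\,d\kappa$.

The functional $Q(\int_O\beta'g\,d\kappa)-\Lambda_O\int_O\beta'^2d\kappa$ is maximized over $\beta'\ge0$ at $\beta$. The first order conditions give

$$\beta=\max\{Q(y,g),0\}/\Lambda_O\qquad\kappa\text{-almost everywhere on }O.$$

Use this formula to define $\beta$ on all of $\bar O$, and take $\alpha=(1+\varepsilon)/\Lambda_O$ with $\varepsilon>0$ small. Then

$$Q(y_0)-2x_0=\alpha^2\Lambda_O-\alpha=\alpha\varepsilon,\qquad\beta-Q(y_0,g)\ge-\varepsilon\beta.$$

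The left side of (3.1) is therefore at least $\frac12\alpha\varepsilon-\varepsilon\sigma\beta+\frac12\sigma^2Q(g)$. This is positive for all $\sigma$ once $\varepsilon\beta^2<\alpha Q(g)$ on $\bar O$, which holds for small $\varepsilon$. □

Let $\mathcal V$ be the linear span of $\{g(\theta):\theta\in\Sigma\}$. When $Q\ge0$ on $\mathcal V$, a single integral gives a sufficient condition.

**Theorem 3.** If $Q\ge0$ on $\mathcal V$ and $T=\int Q(g)\,d\kappa\ge6$, then $a_1^*$ can be forced.

**Proof.** Choose $O$ with $T_O=\int_OQ(g)\,d\kappa>3+2\sqrt2$. Take $\alpha=1$ and $\beta=-q(g)$, so that $x_0=-T_O/2$. On $\Sigma$ we have $Q(y_0,g)\le q(y_0)q(g)$. Minimizing over $\sigma$ shows that the left side of (3.1) is at least

$$\tfrac12\{T_O-1-2q(y_0)\}.\tag{3.4}$$

If this is positive, Theorem 1 applies. Otherwise the function $q(g)1_O/\sqrt{T_O}$ in (2.6) gives

$$\Lambda\ge Q(y_0)/T_O\ge(T_O-1)^2/(4T_O)>1,$$

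and Theorem 2 applies. □

## 4. Failure of convergence and the threshold

Theorems 4–6 allow any number of Bayesian actions besides those named. In each proof we suppose that $a_m\to a_1^*$ on a set that is not null. Then (2.2) holds by Lemma 1, and Lemmas 4–6 are available.

We first show that very heavy tails, as in Section 3, cannot be avoided.

**Theorem 4.** Assume (C1) and (C2). If $\int|w\Delta|^{1+\delta}dH<\infty$ for some $\delta>0$, then $\Pr(a_m\to a_1^*)=0$.

**Proof.** For $0<\sigma<1$ let

$$\phi=-1\{\zeta\le\sigma^2t\}-\sigma\,\mathrm{sgn}(X)\,1\{\sigma^2t<\zeta\le t\}.$$

Then $E[\phi X]\le\sigma^2t-\sigma(1-\sigma^2)t$, and $\|E[\phi Y]\|\le4\sigma\sqrt{Ct}$ by (2.7). Fix $\sigma$ so small that $F_0(S_tE[\phi Z])\le-\sigma/2$ for all $t$. The points $S_tE[\phi Z]$ are bounded, and for small $t$,

$$E\phi^2\le t/v(t),\qquad E[(1+\phi)X^2]\le2V(\sigma^2t)\le2Kt\,v(\sigma^2t).$$

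By Lemma 5, the ratio $v(\sigma^2t)/v(t)$ cannot stay bounded along any sequence $t\to0$. So it tends to infinity, and $v(\sigma^{2n})$ grows faster than every exponential in $n$. But $E|X|^{1+\delta}\ge t\,v(t)^\delta$ for all $t$. Taking $t=\sigma^{2n}$ gives $E|X|^{1+\delta}=\infty$, a contradiction. □

**Theorem 5.** Assume (C1). Suppose that $P(\Delta\ne0)>0$ and $N(s)=o(s)$ as $s\downarrow0$, for some choice of $d\ge1$ rival Bayesian actions. Then $\Pr(a_m\to a_1^*)=0$ for every $H$.

**Proof.** The bound (2.3) holds, and the first inequality in (2.10) shows that $\gamma=0$ almost everywhere for $\mu$. This contradicts Lemma 6. □

**Remark.** Theorem 5 covers three Bayesian actions in general position, in the following sense. Let $d=2$, let $P$ have a bounded density with compact support, and let $g$ be continuous. Suppose that $\Delta$ is continuously differentiable, with derivative of rank two at each of its zeros. Then $N(s)=O(s^2)$. For $k=1$, the requirement is that the three loss curves have no common point.

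We return to $d=1$. The next condition holds automatically when $\Sigma$ is one point. When $Q$ is positive definite on $\mathcal V$, it says that the vectors $g(\theta)$, $\theta\in\Sigma$, make $Q$-angles of at most $60^\circ$ with one another.

**Condition (C3).** If $\theta,\theta'\in\Sigma$, $Q(g(\theta))\ge0$ and $Q(g(\theta'))\ge0$, then

$$Q\big(g(\theta),g(\theta')\big)\ge\tfrac12\,q(g(\theta))\,q(g(\theta')).$$

**Theorem 6.** Assume (C1), (C2) and one of the following.

(a) Condition (C3) holds and $\bar\Lambda<1$.

(b) $\int\tilde Q(g)\,d\kappa<1/2$ for some quadratic form $\tilde Q$ with $\tilde Q\ge\max(Q,0)$ on $\mathcal V$.

Then $\Pr(a_m\to a_1^*)=0$ for every $H$.

**Proof.** We first bound the mass that $\mu$ can place near a tie. Fix $b_0\in[0,1]$. Consider the image of the measure $\|\gamma\|1\{b\le b_0\}\,d\mu$ under

$$(e,u)=\big(\gamma/\|\gamma\|,\ \xi/\|\gamma\|\big).$$

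Apply (2.5) with $s=\sqrt t$ and $\varphi\ge0$, and use lower semicontinuity under weak convergence. This shows that the image is dominated by $d\nu\,du$. Let $\chi(e,u)\in[0,1]$ be its density, and put

$$\beta(e)=\int\chi(e,u)\,du,\qquad I(b_0)=\int\beta^2d\nu.$$

Then $y(b_0)=\int\beta(e)e\,d\nu$. By the last assertion of Lemma 6, $I(1)>0$.

Let $c(\gamma)$ be continuous and positively homogeneous of degree one, and suppose that $\xi\ge c(\gamma)$ almost everywhere for $\mu$. Discarding the set $\{\gamma=0\}$, we get

$$x(b_0)-\int_{b\le b_0}c(\gamma)\,d\mu\ \ge\ \iint\{u-c(e)\}\chi(e,u)\,du\,d\nu\ \ge\ \tfrac12I(b_0).\tag{4.1}$$

The last step holds because $\chi(e,\cdot)$ is at most one, vanishes below $c(e)$, and has integral $\beta(e)$. In particular, $I(b_0)$ is then finite.

Next, the left side of (2.11) is a quadratic in $\sigma$. Its nonnegativity on $[0,\infty)$ gives, almost everywhere for $\mu$,

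$$R(b)^2:=Q(y(b))-2x(b)\ge0,\qquad Q(\gamma)\ge0,\qquad\xi\ge Q(y(b),\gamma)-R(b)q(\gamma),\tag{4.2}$$

where $R\ge0$. The first inequality extends to all $b$ by continuity. Put $M(b_0)=\int_{b\le b_0}q(\gamma)\,d\mu$. By the domination above, almost every $\gamma$ is zero or a positive multiple of some $g(\theta)$ with $\theta\in\Sigma$.

*Case (a).* Integrating (C3) gives $Q(y(b),\gamma)\ge\frac12M(b)q(\gamma)$. Let

$$h=\max_{0\le b\le1}\{R(b)-M(b)/2\}\ge0.$$

Then $\xi\ge-hq(\gamma)$ by (4.2), so (4.1) gives $x(b)+hM(b)\ge I(b)/2$ for every $b$.

Since $\beta$ vanishes where $Q(e)<0$, we can use the function $\|g\|\beta(g/\|g\|)$, after normalization, in the definition of $\bar\Lambda$. This gives $Q(y(b))\le\bar\Lambda I(b)$. Hence

$$R(b)^2\le2hM(b)-(1-\bar\Lambda)I(b).\tag{4.3}$$

At a point $b$ where $R(b)=h+M(b)/2$, this reads

$$\{h-M(b)/2\}^2+(1-\bar\Lambda)I(b)\le0.$$

Thus $I(b)=0$, so $M(b)=0$, and then $h=0$. Now (4.3) at $b=1$ gives $I(1)=0$, a contradiction.

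*Case (b).* The vectors $y(b)$ and almost every $\gamma$ lie in $\mathcal V$. So (2.11) holds almost everywhere with $\tilde Q$ in place of $Q$. Make this replacement in $q$, $R$, $M$ and (4.2). Then, as measures on $[0,1]$,

$$d(R^2/2)=\tilde Q(y,dy)-dx\le R\,dM.$$

Hence $d(R^2+\varepsilon)^{1/2}\le dM$ for every $\varepsilon>0$, and so $R\le M$. By the Cauchy–Schwarz inequality,

$$\tilde Q(y(1)-y(b),\gamma)\le\{M(1)-M(b)\}q(\gamma).$$

It follows from (4.2) that $\xi\ge\tilde Q(y(1),\gamma)-M(1)q(\gamma)$. Now (4.1) and $x(1)\le\tilde Q(y(1))/2$ give

$$\tfrac12I(1)\le x(1)-\tilde Q(y(1))+M(1)^2\le M(1)^2=\Big(\int\beta q\,d\nu\Big)^2\le I(1)\int\tilde Q(g)\,d\kappa.$$

This is impossible, since $0<I(1)<\infty$. □

**Remark.** The form $\tilde Q(y)=y_1^{\mathsf T}U_1^{-1}y_1$ always dominates $\max(Q,0)$. If $Q\ge0$ on $\mathcal V$, one can take $\tilde Q=Q$. For two Bayesian actions, forcing is then impossible when $T<1/2$ and possible when $T\ge6$, in every dimension.

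Theorems 2 and 6(a) together give the threshold.

**Corollary 1.** Suppose that there are exactly two Bayesian actions, that (C1)–(C3) hold, and that either $\kappa\{Q(g)=0\}=0$ or $\Sigma$ is one point. If $\Lambda>1$, then $a_1^*$ can be forced. If $\Lambda<1$, then for every $H$, almost surely $a_2^*$ is a limit point of $a_m$.

When $\Sigma$ is one point, $\Lambda$ may be replaced here by the number $\Lambda_0$ in (1.1), whose sign changes when the two actions are exchanged. Thus if $|\Lambda_0|<1$, both actions are almost surely limit points, whatever $H$ is used.

For the following location problems, these results cover every tie except the boundary case.

**Corollary 2.** Let $\mathcal A=\mathbf R$ and $L(\theta,a)=\ell(\theta-a)$, where $\ell\ge0$ is even and twice continuously differentiable, with $\ell'>0$ on $(0,\infty)$. Let $P$ have a continuous density $f$ with compact support, and let $r''>0$ at every Bayesian action.

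(i) If there are three or more Bayesian actions, then for every $H$, almost surely $a_m$ does not converge.

(ii) If there are exactly two, put

$$\Lambda_0=\frac12\,f\Big(\frac{a_1^*+a_2^*}2\Big)\,\ell'\Big(\frac{|a_1^*-a_2^*|}2\Big)\left\{\frac1{r''(a_1^*)}-\frac1{r''(a_2^*)}\right\}.$$

Then $a_1^*$ can be forced if $\Lambda_0>1$, and $\Pr(a_m\to a_1^*)=0$ for every $H$ if $\Lambda_0<1$.

**Proof.** Condition (C1) holds, with alternative (a) or (b) according as $\ell$ is bounded or not. The loss curves of two actions meet only at the midpoint of the actions. Three curves therefore have no common point, and Theorem 5 gives (i). At the midpoint of $a_1^*$ and $a_2^*$,

$$|g_1|=|g_2|=|\Delta'|/2=\ell'(|a_1^*-a_2^*|/2)>0.$$

So (C2) holds, and Corollary 1 gives (ii). □

We end with two examples. Both use the polynomial

$$r_\varepsilon(a)=1+(a^2-1)^2\{(a-1)^2+\varepsilon\},\qquad a\in\mathbf R,\ \varepsilon>0.$$

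Its minimizers are $a_1^*=1$ and $a_2^*=-1$, with second derivatives $8\varepsilon$ and $8(4+\varepsilon)$.

**Example 1.** Both sides of the threshold occur. Let $P$ be standard normal and

$$L(\theta,a)=\frac{r_\varepsilon(a)}{1+a^2}\,(\theta-a)^2.$$

Then $r=r_\varepsilon$, $\Delta(\theta)=2\theta$ and $g(0)=(1/2,-1/2)$. Conditions (C1) and (C2) hold; for the tail condition, note that $\|g\|=O(1+\theta^2)$. Formula (1.1) gives

$$\Lambda_0=\frac1{16\sqrt{2\pi}\,\varepsilon(4+\varepsilon)},$$

which equals one at $\varepsilon_0\approx0.00622$. For $\varepsilon<\varepsilon_0$, some $H$ makes $a_m\to1$ almost surely. For $\varepsilon>\varepsilon_0$, both $1$ and $-1$ are almost surely limit points under every $H$.

**Example 2.** Condition (C3) cannot be omitted from Theorem 6(a). Let $P$ be standard normal on $\mathbf R^2$, let $u(a)=\big(a,\ (a-1)(a+1)^2/4\big)$, and let

$$L(\theta,a)=\|\theta\|^2-2\theta^{\mathsf T}u(a)+r_\varepsilon(a)+c,$$

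with $c$ large enough that $L\ge0$. Then $\Delta=4\theta^{(1)}$, $g$ is linear, and (C1) and (C2) hold. On $\Sigma$ we have $g=(-2\theta^{(2)},0)$, so that

$$T=\frac1{8\sqrt{2\pi}\,\varepsilon},\qquad\bar\Lambda=T/2.$$

By symmetry, $y_0=0$ in (3.4). Hence $a_1^*$ can be forced whenever $T>1$, although $\bar\Lambda<1$ for $1<T<2$.

## References

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37**, 51-58.

Blanchard, M. and Jaffe, A. Q. (2022). Fréchet mean set estimation in the Hausdorff metric, via relaxation. arXiv:2212.12057.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099-1135.

Chung, K. L. and Fuchs, W. H. J. (1951). On the distribution of values of sums of random variables. *Mem. Amer. Math. Soc.* **6**.

Erickson, K. B. (1973). The strong law of large numbers when the mean is undefined. *Trans. Amer. Math. Soc.* **185**, 371-381.

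Evans, S. N. and Jaffe, A. Q. (2020). Limit theorems for Fréchet mean sets. arXiv:2012.12859.

Feller, W. (1945). Note on the law of large numbers and "fair" games. *Ann. Math. Statist.* **16**, 301-304.

Feng, M. B., Maggiar, A., Staum, J. and Wächter, A. (2018). Uniform convergence of sample average approximation with adaptive multiple importance sampling. *Proceedings of the 2018 Winter Simulation Conference*.

Geweke, J. (1989). Bayesian inference in econometric models using Monte Carlo integration. *Econometrica* **57**, 1317-1339.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* **40**, 633-643.

Kesten, H. (1970). The limit points of a normalized random walk. *Ann. Math. Statist.* **41**, 1173-1205.

Kesten, H. and Maller, R. A. (1994). Infinite limits and infinite limit points of random walks and trimmed sums. *Ann. Probab.* **22**, 1473-1513.

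Kloek, T. and van Dijk, H. K. (1978). Bayesian estimates of equation system parameters: an application of integration by Monte Carlo. *Econometrica* **46**, 1-19.

Lam, H., Jiang, G. and Fu, M. C. (2018). On efficiencies of stochastic optimization procedures under importance sampling. *Proceedings of the 2018 Winter Simulation Conference*.

Schötz, C. (2020). Strong laws of large numbers for generalizations of Fréchet mean sets. arXiv:2012.12762.

Shao, J. (1988). Monte Carlo approximations in Bayesian decision theory, Part III: Limiting behavior of Monte Carlo approximations. Technical Report 88-65C, Department of Statistics, Purdue University.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* **30**, 169-186.
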